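# Robust contraction-based model predictive control for robustly stabilizable nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction-based Model Predictive Control (MPC) uses a simple positive definite function of the state where standard MPC needs a control Lyapunov function. The robust scheme of Polver, Limon, Previdi and Ferramosca still requires a known robust controlled invariant set, a contraction strong enough to enter it within one horizon, and perturbations small enough to be absorbed in open loop. We replace these requirements with robust stabilizability. Suppose that some causal controller, which need not be known, keeps a margin from the state constraints and satisfies a known input-to-state estimate whose ultimate bound lies inside its set of initial states. Then a contraction-based MPC on a finite scenario tree, with no terminal constraint, is recursively feasible for the same initial states and the whole perturbation set. It is input-to-state practically stable with explicit gain and offset, and input-to-state stable if the estimate is exponential and has no offset. The horizon, the gain and the threshold on the ultimate bound are sharp in the worst case, among designs that access the model only through predictions. The tree is large: on a family of Lipschitz systems with horizon $N$ it has $2^{O(N^2)}$ scenarios, and we show that any list fixed in advance needs $2^{\Omega(N^2)}$.

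## 1 Introduction

Model Predictive Control obtains a feedback law by repeatedly optimizing the predicted behavior of a plant and applying the first move of each plan. Its main attraction is the explicit treatment of constraints. Recursive feasibility and stability are classically derived from a terminal invariant set and a terminal control Lyapunov function [3].

These ingredients can be hard to compute, and much work has gone into avoiding them. For nominal systems one can use long horizons [4] or a weighted tail cost [5]. Robust versions cover sufficiently small perturbations [6], assume incremental stabilizability [7], or start from a given invariant tube [8]. Larger perturbations call for feedback in the predictions, as in min-max MPC [9, 10], multi-stage MPC [11, 12] and disturbance feedback [13]. The guarantees for those schemes rest again on terminal ingredients. Methods that succeed whenever a specification is robustly realizable do exist, but they work offline on a partition of the state space [14].

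Contraction-based MPC [2] and the related finite-step and flexible-step schemes [15, 16, 17] ask instead that a positive definite function $\Gamma$ can be decreased in several steps. The closest work to ours is the robust formulation of Polver et al. [1]. Its Theorem 1 asserts recursive feasibility and input-to-state practical stability (ISpS), and has three structural requirements:

- a robust controlled invariant set (RCIS) is known;
- the contraction factor is so small that every state can be sent into the RCIS within one horizon;
- the open-loop effect of all perturbations over that horizon fits inside the state constraints.

The second requirement lengthens the horizon and the third limits it. Together they can exclude perturbations that feedback would reject. The proof also needs the contracting input sequences to satisfy the tightened constraints. This is not assumed in [1], and Section 4.2 shows that the statement fails without it.

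In this work, the three requirements are replaced by the assumption that *some* causal controller keeps a margin from the state constraints and achieves

$$\Gamma(x(k))\le\max\{\beta(\Gamma(x(0)),k),\ \sigma(\|\mathbf w\|)\}$$

from a compact set $\mathcal X_0$, for perturbations of size up to $\bar w$. The dynamics are continuous and the constraint sets compact. The design uses $\beta$ and $\sigma$, but not that controller. We prove the following.

1. Suppose that $\mathcal X_0$ contains a sublevel set $\{\Gamma\le\omega\}$ with $\sigma(\bar w)<\omega$. Then a contraction-based MPC, whose horizon is the time that $\beta$ takes to contract, is recursively feasible from all of $\mathcal X_0$ for the full perturbation set. Its gain is arbitrarily close to $\beta(\sigma(\cdot),0)$. It is input-to-state stable (ISS) if $\sigma(0)=0$ and $\beta$ is exponential (Theorem 1).
2. If the unknown controller keeps the state inside $\mathcal X_0$ with a margin, the condition $\sigma(\bar w)<\omega$ can be dropped. The price is an arbitrarily small offset and a horizon that depends on the system. If that controller is a continuous state feedback, its own gain $\sigma$ is recovered (Theorem 2).
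3. Among designs that access the model only through predictions, the horizon, gain and threshold of Theorem 1 cannot be improved in the worst case. For scenarios fixed in advance, neither can the order of the exponent in the tree size (Theorem 3).

Our optimization problem differs from that of [1] in its cost and in its use of a tree. With one scenario it has essentially the same size. With many it is far larger, and we make no claim of computational efficiency.

Several tools come from earlier work. The free horizon and the weighting of the stage cost by a contraction level are from [1, 2]. Scenario trees and their combination with tubes are from [9, 12]. Reading a finite-step Lyapunov function off a stability estimate follows [18], and our level dynamics are modeled on input-to-state dynamical stability [19]. The use of sublevel sets that are recurrent rather than invariant is in the spirit of [20]. Theorem 2 uses the free initial state of [21] and the inflation argument of [22].

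Section 2 states the problem. Section 3 presents the controllers and the lower bounds, Section 4 discusses two examples, and Section 5 concludes. The proofs are collected in the Appendix.

### Notation

Each space carries a fixed norm, and $\mathcal B$ is the closed unit ball of $\mathbb R^n$. We write $\mathcal X\ominus r\mathcal B=\{x:x+r\mathcal B\subseteq\mathcal X\}$ and $(s)_+=\max\{s,0\}$. Sequences are bold, and $\|\mathbf w\|=\sup_k\|w(k)\|$. The state reached from $x$ after $j$ steps is $\phi(j;x,\mathbf u,\mathbf w)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and their members are continuous. Nodes of a tree are finite words $\nu$ of length $|\nu|$. The root is $\varnothing$, and $\nu a$ is $\nu$ followed by the letter $a$.

## 2 Preliminaries

We first define robust stabilizability and then list the standing assumptions.

### 2.1 Robustly stabilizable systems

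Consider the system

$$x(k+1)=f(x(k),u(k),w(k)),\qquad w(k)\in\mathcal W,\tag{1}$$

with measured state and constraints $x(k)\in\mathcal X\subset\mathbb R^n$, $u(k)\in\mathcal U$. The size of the state is measured by a positive definite function $\Gamma$.

**Definition 1 (Robust stabilizability).** Let $\mathcal X_0\subseteq\mathcal X$ be compact and non-empty, and let $d>0$. Let $\beta\in\mathcal{KL}$ satisfy $\beta(s,0)\ge s$, and let $\sigma\ge0$ be continuous and non-decreasing. System (1) is *robustly stabilizable with data* $(\mathcal X_0,d,\beta,\sigma)$ if there is a causal policy

$$u(k)=\pi_k(x(0),w(0),\dots,w(k-1))\in\mathcal U$$

such that, for all $x(0)\in\mathcal X_0$, all perturbations in $\mathcal W$ and all $k\ge1$,

$$x(k)\in\mathcal X\ominus d\mathcal B,\tag{2}$$

$$\Gamma(x(k))\le\max\Big\{\beta(\Gamma(x(0)),k),\ \sigma\big(\max_{i<k}\|w(i)\|\big)\Big\}.\tag{3}$$

A closed loop with an estimate of the form (3) is ISpS, with gain $\sigma$ and offset $\sigma(0)$. It is ISS if $\sigma(0)=0$. On a compact set ISpS is informative only if the offset is controlled, so all our estimates are explicit.

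The policy may be discontinuous, may have memory, and may even observe past perturbations. Apart from the margin $d$, the definition only says that the control problem has a solution with the stated estimate.

### 2.2 Problem formulation

**Assumption 1 (Dynamics and constraints).** The sets $\mathcal X,\mathcal U,\mathcal W$ are compact, $0\in\mathcal X$, $0\in\mathcal W$, and $f$ is continuous on $\mathcal X\times\mathcal U\times\mathcal W$.

By uniform continuity, there are $\sigma_x,\sigma_w\in\mathcal K$ such that, on this set,

$$\|f(x,u,w)-f(x',u,w')\|\le\sigma_x(\|x-x'\|)+\sigma_w(\|w-w'\|).\tag{4}$$

**Assumption 2 (Cost functions).** The function $\Gamma:\mathcal X\to\mathbb R_{\ge0}$ is continuous and vanishes exactly at the origin. The stage cost $\ell:\mathcal X\times\mathcal U\to[0,\bar\ell]$ is continuous, with $\bar\ell>0$.

On the compact set $\mathcal X$, $\Gamma$ lies between two $\mathcal K_\infty$ functions of $\|x\|$. Stability in terms of $\Gamma$ is therefore stability in norm.

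**Assumption 3 (Solvability).** System (1) is robustly stabilizable with data $(\mathcal X_0,d,\beta,\sigma)$.

We write $\bar w=\max_{w\in\mathcal W}\|w\|$ and $\Gamma_0=\max_{x\in\mathcal X_0}\Gamma(x)$. The goal is an MPC that respects the constraints from all of $\mathcal X_0$ and has an estimate of the form (3), without using $\pi$, an invariant set or a control Lyapunov function.

## 3 The proposed robust contraction-based MPC

We first describe the treatment of the perturbations. We then give two formulations of the controller, and finally show which features of the first cannot be improved.

### 3.1 Robust design of the controller

Each perturbation is split into a scenario, to which the predicted inputs may react, and a residual, which is absorbed by constraint tightening. Given a resolution $h>0$, choose a finite set $\mathcal A\subseteq\mathcal W$ containing $0$ and a map $Q:\mathcal W\to\mathcal A$ with

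$$\|Q(w)\|\le\|w\|,\qquad\|w-Q(w)\|\le\min\{h,\|w\|\}.\tag{5}$$

Such a choice always exists. Set $Q(w)=0$ for $\|w\|\le h$. Partition the rest of $\mathcal W$ into finitely many cells of diameter at most $h$, and send each cell to a point of least norm in its closure.

The effect of the residual is bounded by means of

$$c_0=\sigma_w,\qquad c_{j+1}=\sigma_x\circ c_j,\qquad r_j=\sum_{i=0}^{j-1}c_i(h),$$

with $r_0=0$. The radii $r_j$ depend on $h$ rather than on $\bar w$.

### 3.2 Controller formulation

Fix a maximal horizon $N\ge1$ and constants $\lambda\in(0,1)$, $\kappa\in(0,1]$, $\epsilon\ge0$ and $\xi>0$. Fix also a continuous non-decreasing function $g\ge0$, and $\alpha\in\mathcal K_\infty$ with $\alpha(s)\ge s$. Throughout,

$$\mu=(1+\lambda)/2.$$

Every word $\nu$ over $\mathcal A$ carries a predicted state $\hat x_\nu$ and a level $\theta_\nu$. Levels are propagated by

$$f_\theta(\theta,s)=\max\{\lambda\theta,\ \kappa\lambda\theta+(1-\kappa)g(s)\}.$$

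For $t\ge0$ this map satisfies

$$\max\{\lambda\theta,(1-\kappa)g(s)\}\le f_\theta(\theta,s)\le\max\{\lambda\theta,g(s)\},\qquad f_\theta(\theta+t,s)\ge f_\theta(\theta,s)+\kappa\lambda t.\tag{6}$$

The upper bound prevents persistent perturbations from accumulating in the level. The last inequality lets a small increase at the root create slack at every node.

At the measured state $x$, the controller solves the problem $P_N(x)$:

$$\min_{q,\mathbf u,\theta}\ \theta\,J(x,\mathbf u,q)+\xi\,\theta$$

over $q\in\{1,\dots,N\}$, $\theta\ge\epsilon$ and inputs $u_\nu\in\mathcal U$ for $|\nu|<q$, subject to

$$\hat x_\varnothing=x,\quad\theta_\varnothing=\theta,\quad\hat x_{\nu a}=f(\hat x_\nu,u_\nu,a),\quad\theta_{\nu a}=f_\theta(\theta_\nu,\|a\|)\qquad(|\nu|<q,\ a\in\mathcal A),\tag{7a}$$

$$\hat x_\nu\in\mathcal X\ominus r_{|\nu|}\mathcal B\qquad(|\nu|\le q),\tag{7b}$$

$$\Gamma(\hat x_\nu)\le\alpha(\theta_\nu)\quad(|\nu|\le q),\qquad\Gamma(\hat x_\nu)\le\theta_\nu\quad(|\nu|=q).\tag{7c}$$

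Here $J\in[0,N\bar\ell]$ is the sum of the $q$ stage costs along the nominal branch $0\cdots0$. The root input $u^*_\varnothing$ of any minimizer is applied. The controller has no internal state.

The inequalities (7c) do not restrict the inputs. Since $\theta_\nu\ge\lambda^N\theta$, they hold whenever $\theta\ge\lambda^{-N}\max_{\mathcal X}\Gamma$. They only express the cost in epigraph form, so there is no terminal constraint. It also follows that $\theta$ can be confined to a compact interval, and hence that a feasible problem has a minimizer.

Let $\Theta(x)$ be the least $\theta$ among the feasible points of $P_N(x)$, with $\Theta(x)=\infty$ if there are none. This will be our Lyapunov function. The first lemma relates it to the optimizer.

**Lemma 1 (Level chosen by the optimizer).** *Under Assumptions 1 and 2, if $P_N(x)$ is feasible and $\xi\ge2N\bar\ell/(1-\lambda)$, then every minimizer satisfies $\lambda\theta^*\le\mu\Theta(x)$.*

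*Proof.* See Appendix A.1. ∎

Next we bound $\Theta$ from above. Let $\omega>0$, $\epsilon\in[0,\omega)$ and $\gamma\in(0,1)$ satisfy

$$\{x\in\mathcal X:\Gamma(x)\le\omega\}\subseteq\mathcal X_0,\qquad\sigma(\bar w)<\omega,\tag{8}$$

$$\beta(s,N)\le\gamma s\quad\forall s\in[\epsilon,\omega],\qquad\beta(\Gamma_0,N)\le\gamma\omega.\tag{9}$$

Condition (8) says that the ultimate bound in (3) lies inside the set from which (3) is valid. Condition (9) selects the horizon. It holds for all large $N$ if $\epsilon>0$. It also holds for all large $N$ with $\epsilon=0$ if $\beta$ is exponential, that is, $\beta(s,k)\le C\tau^ks$ with $\tau<1$.

Choose $\eta\in(1,1/\gamma]$ with $\eta^2\sigma(\bar w)<\omega$, and $\chi\in\mathcal K_\infty$ with $\chi(s)\ge s$ and $\chi(\omega)\ge\Gamma_0$. Set

$$\lambda=\eta^{-1/N},\qquad\kappa=1-1/\eta,\qquad g=\eta^2\sigma,\qquad\alpha(s)=\beta(\chi(\eta s),0).\tag{10}$$

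**Lemma 2 (Upper bound on the least level).** *Under Assumptions 1–3, (9) and (10), if $r_N\le d$, then*

$$\Theta(x)\le\max\{\min\{\Gamma(x),\omega\},\epsilon\}\qquad\forall x\in\mathcal X_0.$$

*Proof.* See Appendix A.2. ∎

To account for the residual, let $\sigma_\Gamma\in\mathcal K$ be a common modulus of continuity of $\Gamma$ and $\alpha^{-1}\circ\Gamma$ on $\mathcal X$, and define

$$\rho(s)=\max_{0\le j<N}(\kappa\lambda)^{-j}\sigma_\Gamma(c_j(s)).$$

The function $\rho\in\mathcal K$ does not depend on $h$. The next lemma holds for any tuning, not only for (10).

**Lemma 3 (Recursive feasibility and descent).** *Under Assumptions 1 and 2, let $\omega>\epsilon$ and suppose that:*

1. *$\Theta(x)\le\max\{\Gamma(x),\epsilon\}$ for all $x\in\mathcal X$ with $\Gamma(x)\le\omega$;*
2. *$\xi\ge2N\bar\ell/(1-\lambda)$;*
3. *$\max\{\mu\omega,g(\bar w)\}+\rho(h)\le\omega$.*

*Then $\mathcal D=\{x\in\mathcal X:\Theta(x)\le\omega\}$ is invariant for the closed loop under all perturbations in $\mathcal W$. For all $x(0)\in\mathcal D$ and $k\ge0$,*

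$$\Gamma(x(k))\le\alpha\left(\max\{\mu^k\Gamma(x(0)),\,g(\|\mathbf w\|),\,\epsilon\}+\frac{\rho(\min\{h,\|\mathbf w\|\})}{1-\mu}\right).\tag{11}$$

*Proof.* See Appendix A.3. ∎

Combining the lemmas gives the main result.

**Theorem 1 (Feasibility and stability for robustly stabilizable systems).** *Under Assumptions 1–3, suppose that:*

1. *the ultimate bound satisfies (8) and the horizon satisfies (9);*
2. *the controller is tuned by (10), with $\xi\ge2N\bar\ell/(1-\lambda)$;*
3. *$r_N\le d$ and $\max\{\mu\omega,g(\bar w)\}+\rho(h)\le\omega$, which holds for all sufficiently small $h$.*

*Then, for every $x(0)\in\mathcal X_0$ and every perturbation sequence in $\mathcal W$, problem $P_N(x(k))$ is feasible for all $k$, the constraints are satisfied, and (11) holds. In particular, the closed loop is ISpS, and it is ISS if $\epsilon=\sigma(0)=0$.*

*Moreover, for every $\delta>0$ one can choose $\chi$, $\eta$ and $h$, without changing $N$, so that*

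$$\Gamma(x(k))\le\max\Big\{\alpha\big(\mu^k\Gamma(x(0))\big),\ \beta\big(\max\{\sigma(\|\mathbf w\|),\epsilon\},0\big)\Big\}+\delta.\tag{12}$$

*Proof.* See Appendix A.4. ∎

**Remark 1.** The smallness condition in Theorem 1 concerns the resolution $h$, which the designer chooses. The perturbation set is limited only through Assumption 3 and (8). The set $\{\Gamma\le\omega\}$ need not be invariant or lie in a known RCIS. If $\mathcal X_0$ is this sublevel set, the second part of (9) follows from the first, and any contraction factor $\gamma<1$ suffices.

**Remark 2 (One scenario).** Take $\mathcal A=\{0\}$, $h=\bar w$, $\kappa=1$, $g=0$ and $\epsilon=0$. The predictions and hard constraints are then those of [1], with balls in place of boxes. Suppose that every $x$ with $\Gamma(x)\le\omega$ has an input sequence of some length $q\le N$ that satisfies (7b) and contracts $\Gamma$ by the factor $\gamma$. Suppose also that $\Gamma\le\alpha_0(\Gamma(x))$ along it, where $\alpha_0\in\mathcal K_\infty$ and $\alpha_0(s)\ge s$.

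With $\lambda=\gamma^{1/N}$ and $\alpha(s)=\alpha_0(s/\gamma)$, the level $\theta=\Gamma(x)$ is feasible. Lemma 3 then gives recursive feasibility and ISS on $\mathcal D$ whenever $\rho(\bar w)\le(1-\mu)\omega$ and $\xi\ge2N\bar\ell/(1-\lambda)$. For small perturbations, the RCIS and the bound on $\gamma$ in [1] can thus be dropped without any branching.

### 3.3 A formulation without integer decision variables

Condition (8) fails when the perturbations can keep the state far from the origin. A fixed-horizon variant covers this case. Its root is a decision variable, and the resulting mismatch is treated as an additional scenario.

Fix $r>0$. Let $\mathcal E$ be a finite subset of the ball $(\sigma_x(r)+\sigma_w(h))\mathcal B$ that contains $0$ and is within $r/2$ of every point of that ball. Words are now formed from letters $(a,e)\in\mathcal A\times\mathcal E$. Problem $\tilde P_N(x)$ minimizes $\theta J+\xi\theta$ over $\hat x_\varnothing\in\mathcal X$, $u_\nu\in\mathcal U$ and $\theta_\varnothing=\theta\ge0$, subject to

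$$\|\hat x_\varnothing-x\|\le r,\tag{13a}$$

$$\hat x_{\nu(a,e)}=f(\hat x_\nu,u_\nu,a)+e\in\mathcal X\ominus r\mathcal B,\qquad\theta_{\nu(a,e)}=\max\{\lambda\theta_\nu,g(\|a\|)\}\qquad(|\nu|<N),\tag{13b}$$

$$\Gamma(\hat x_\nu)\le\theta_\nu\qquad(|\nu|\le N).\tag{13c}$$

As before, $J$ is summed along the nominal branch and $u^*_\varnothing$ is applied. The tightening does not grow with the horizon.

**Theorem 2 (Feasibility and stability of the fixed-horizon formulation).** *Let Assumptions 1–3 hold, with (2) strengthened to $x(k)\in\mathcal X_0\ominus d\mathcal B$. Put $\hat\sigma=\sigma$ if the policy is a continuous state feedback on $\mathcal X_0$, and $\hat\sigma=\beta(\sigma(\cdot),0)$ otherwise.*

*For every $\delta>0$ there are $\lambda,g,r,h$ and $N_0$ with the following property. If $N\ge N_0$ and $\xi\ge2N\bar\ell/(1-\lambda)$, then for every $x(0)\in\mathcal X_0$ and every perturbation sequence in $\mathcal W$, problem $\tilde P_N(x(k))$ is feasible for all $k$, the constraints are satisfied, and*

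$$\Gamma(x(k))\le\max\{\mu^k\beta(\Gamma(x(0)),0),\ \hat\sigma(\|\mathbf w\|)\}+\delta.\tag{14}$$

*Proof.* See Appendix A.5. ∎

Here $N_0$ comes from a compactness argument and depends on $f$, whereas the horizon of Theorem 1 is read off the estimate. The next subsection shows that, when the ultimate bound exceeds $\omega$, no horizon determined by the estimate alone can suffice.

### 3.4 Limits of designs based on predictions

A design without terminal ingredients learns about the plant only from its predictions. We formalize this through the first input alone, which makes the lower bounds apply to more designs.

**Definition 2 (Prediction-based design).** Consider a family of systems that share $\mathcal X,\mathcal U,\mathcal W,\Gamma,\ell$ and the data in Assumption 3. A *design* assigns a causal controller to each member. Let $\mathcal S$ be a set of finite perturbation sequences. The design *relies on* $\mathcal S$ if it gives two members the same first input at $x(0)$ whenever their predictions $\phi(j;x(0),\mathbf u,\mathbf w)$ agree for all $\mathbf u$, all $\mathbf w\in\mathcal S$ and all $j$ up to the length of $\mathbf w$. It *has horizon* $H$ if it relies on $\mathcal W^H$.

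With common moduli in (4) and a fixed tie-breaking rule, the controller of Theorem 1 relies on $\mathcal A^N$ and has horizon $N$.

**Theorem 3 (Worst-case sharpness).** *Let $\Gamma=\|\cdot\|_\infty$, $\mathcal W=[-1,1]$ and $\mathcal X_0=\{\Gamma\le\omega\}$.*

*(i) For every $N\ge2$ there is a family of systems, with Lipschitz constants independent of $N$, to which Theorem 1 applies with horizon $N$, $\epsilon=0$, $\sigma=0$ and $|\mathcal A|^N\le2^{3N^2+O(N\log N)}$. Each of the following designs violates the state constraints for some member, some $x(0)\in\mathcal X_0$ and some admissible perturbation:*

- *every design with horizon $N-1$;*
- *every design that relies on fewer than $2^{(N-1)(N-4)/2}$ sequences, whatever their length.*

*(ii) Let $M>1$ and $\sigma(s)=s$, so that $\sigma(\bar w)=1$. Let $\beta(s,k)=Ms$ for $k\le1$ and $\beta(s,k)=2^{-k}s$ for $k\ge2$. For every $H\ge1$ and every positive $\omega\ne1$ there are two Lipschitz systems satisfying Assumptions 1–3 with these data, and with a margin $d$ independent of $H$. Every design with horizon $H$ behaves as follows on one of the two, from $x(0)=0$:*

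- *if $\omega>\sigma(\bar w)$, the constant perturbation $s\in[0,1]$ gives $\sup_k\Gamma(x(k))\ge\beta(\sigma(s),0)$;*
- *if $\omega<\sigma(\bar w)$, the constant perturbation $1$ causes a violation of the state constraints.*

*Proof.* See Appendix A.6. ∎

**Remark 3.** Part (i) shows that the horizon in (9) cannot be shortened by even one step, and that the exponent of the tree size has the right order. Part (ii) shows that the gain in (12) and the threshold in (8) cannot be improved by any horizon that depends only on the estimate. These are worst-case statements, and the state dimension of the examples grows with the horizon. The case $\sigma(\bar w)=\omega$ is not settled, and the scenario bound does not cover lists chosen adaptively.

## 4 Case studies

Both examples are analytical. The first applies Theorem 1 to a benchmark of [1]. The second explains why the constraints must enter the stabilizability assumption.

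### 4.1 A perturbed nonholonomic system

Consider the system of [1, Section 4.1],

$$x_1^+=x_1+(1+w)u_1,\qquad x_2^+=x_2+u_2,\qquad x_3^+=x_3+x_1u_2,$$

with $|x_1|\le4$, $|x_2|,|x_3|\le10$, $|u_1|\le8$, $|u_2|\le1/2$ and $|w|\le\bar w$. That paper treats $\bar w=0.025$. Its first tightening of $x_1$ is $8\bar w$, so its problem is infeasible at every horizon once $\bar w>1/2$. We verify the hypotheses of Theorem 1 for every $\bar w<1$.

Take

$$\Gamma(x)=\max\big\{|x_1|/4,\ |x_2|/10,\ \sqrt{|x_3|/10}\big\},$$

so that $\mathcal X=\{\Gamma\le1\}$. Fix $\omega\in(0,1)$ and let $\mathcal X_0=\{\Gamma\le\omega\}$. Put $c=1-(1-\bar w)/40$. Choose $t\in(0,1]$ so small that $(1+t)\omega<1$ and $\gamma:=(1+t)\gamma_0<1$, where $\gamma_0=\sqrt{(1+t)c}$. Choose $n_1\ge1$ with $4\bar w^{n_1}\le t$.

At the origin apply $u=0$. From a state with $\Gamma=s\in(0,\omega]$, apply the following block of $N=n_1+22$ inputs.

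1. Apply $u=(-x_1,0)$ for $n_1$ steps. Each step multiplies $x_1$ by $-w$, so afterwards $|x_1|\le ts$.
2. For 20 steps apply $u=(0,-x_2^\circ/20)$, where $x_2^\circ$ is the value at the start of this phase. Then $x_2=0$ and $|x_3|\le10(1+t)s^2$.
3. Apply $u=(x_3/(20s),s/2)$ and then $u=(0,-s/2)$. Here $|u_1|\le s$. These two steps multiply $x_3$ by $1-(1+w)/40\in[0,c]$ and leave $x_2=0$ and $|x_1|\le3s$.

All inputs are admissible. Throughout the block $|x_3|\le10(1+t)s^2+ts^2/2$, and hence $\Gamma\le(1+t)s$. At its end $\Gamma\le\max\{3/4,\gamma_0\}s=\gamma_0s$. Repeating the block gives (3) with

$$\beta(s,k)=(1+t)\gamma_0^{\lfloor k/N\rfloor}s,\qquad\sigma=0.$$

The state stays in $\{\Gamma\le(1+t)\omega\}$, a compact subset of the interior of $\mathcal X$, which gives (2). Conditions (8) and (9) hold with $\epsilon=0$.

Consequently, for every $\bar w<1$, every compact set of initial states in the interior of $\mathcal X$ and every $\delta>0$, the MPC can be tuned to be recursively feasible and ISS, with

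$$\limsup_{k\to\infty}\Gamma(x(k))\le\delta$$

under all admissible perturbations, including persistent ones. The range $\bar w<1$ is maximal for this last property, because $w\equiv-1$ freezes $x_1$. The argument does not cover initial states on the boundary of $\mathcal X$, such as the one simulated in [1].

### 4.2 A contractive system that loses feasibility

Consider

$$x_1^+=u+w,\qquad x_2^+=x_1,\qquad x_3^+=4x_2,$$

with $\mathcal X=[-1,1]^3$, $\mathcal U=[-1,1]$ and $\Gamma=\ell=\|x\|_2^2$. The input $u=0$ sends every nominal state to the origin in three steps. The contractivity assumption of [1], which ignores the state constraints, therefore holds with horizon 3 and any contraction factor.

For small $\bar w$, the tightening sets of [1, Appendix B.1] over three steps are arbitrarily small. The set $[-1/8,1/8]^2\times[-1,1]$, with $u=0$, then satisfies the RCIS assumption of [1]. All hypotheses of [1, Theorem 1] can thus be met.

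The state $x(0)=(1/2,0,0)$ is feasible for the problem of [1], with horizon one and $u=0$. However, $x_3(2)=2$ for all inputs, so that problem is infeasible at time 1. No controller can respect the constraints from this state. A hypothesis that links stabilizability to the constraints, such as (2), is therefore unavoidable.

## 5 Conclusion

Robust contraction-based MPC needs neither a known invariant set nor small perturbations. It is enough that some causal controller meets the constraints with a margin and has a known stability estimate whose ultimate bound lies inside its set of initial states. The MPC then covers the same initial states and perturbations, with a horizon and a gain that are worst-case optimal among prediction-based designs. Under strict invariance, a longer horizon removes the condition on the ultimate bound, up to an arbitrarily small offset.

The price is the scenario tree. By Theorem 3, much smaller trees require additional structure or an adaptive choice of scenarios.

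## Appendix A: Proofs

We use one elementary fact twice. If non-negative numbers satisfy $v_{k+1}\le\max\{\mu v_k,G\}+b$ with $G,b\ge0$, then induction gives

$$v_k\le\max\{\mu^kv_0,G\}+b/(1-\mu).\tag{15}$$

### A.1 Proof of Lemma 1

Compare a minimizer with a feasible point of level $\Theta(x)$. Since $0\le J\le N\bar\ell$, we have $\xi\theta^*\le(\xi+N\bar\ell)\Theta(x)$. Hence

$$\lambda\theta^*\le\lambda\Big(1+\frac{1-\lambda}{2}\Big)\Theta(x)\le\mu\Theta(x).\qquad∎$$

### A.2 Proof of Lemma 2

Fix $x\in\mathcal X_0$ and put $\theta=\max\{\min\{\Gamma(x),\omega\},\epsilon\}\in[\epsilon,\omega]$. Then

$$\Gamma(x)\le\chi(\theta),\qquad\beta(\Gamma(x),N)\le\gamma\theta.\tag{16}$$

Indeed, if $\Gamma(x)\le\omega$, then $\Gamma(x)\le\theta$ and the first part of (9) applies. Otherwise $\theta=\omega$, and we use $\Gamma(x)\le\Gamma_0\le\chi(\omega)$ and the second part of (9).

Take $q=N$ and $u_\nu=\pi_{|\nu|}(x,\nu)$. Since $\mathcal A\subseteq\mathcal W$, every branch is a trajectory of (1) under $\pi$. Thus (2) and $r_N\le d$ give (7b).

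For a non-empty word $\nu$, let $m_\nu$ be the largest norm of its letters. By (6), $\lambda^N=1/\eta$ and $(1-\kappa)g=\eta\sigma$,

$$\theta_\nu\ge\max\{\theta/\eta,\ \sigma(m_\nu)\}.$$

By (3) and (16),

$$\Gamma(\hat x_\nu)\le\max\{\beta(\chi(\theta),0),\sigma(m_\nu)\}=\max\{\alpha(\theta/\eta),\sigma(m_\nu)\}\le\alpha(\theta_\nu).$$

At the root, $\Gamma(x)\le\chi(\theta)\le\alpha(\theta)$. At a leaf, since $\gamma\le1/\eta$,

$$\Gamma(\hat x_\nu)\le\max\{\gamma\theta,\sigma(m_\nu)\}\le\theta_\nu.$$

So (7c) holds, and $\Theta(x)\le\theta$. ∎

### A.3 Proof of Lemma 3

Let $x\in\mathcal D$ and $w\in\mathcal W$. Let $(q^*,\mathbf u^*,\theta^*)$ be a minimizer, with states $\hat x_\nu$ and levels $\theta_\nu$. Put

$$x^+=f(x,u^*_\varnothing,w),\qquad a=Q(w),\qquad s=\|w-a\|,\qquad\theta^+=\max\{\theta_a+\rho(s),\epsilon\}.$$

By (5), (6) and Lemma 1,

$$\theta_a\le\max\{\mu\Theta(x),g(\|w\|)\},\qquad s\le\min\{h,\|w\|\}.\tag{17}$$

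Condition 3 and $\epsilon<\omega$ give $\theta^+\le\omega$. Also $\|x^+-\hat x_a\|\le c_0(s)\le r_1$, so $x^+\in\mathcal X$ by (7b). We claim that $\Theta(x^+)\le\theta^+$.

**Case $q^*=1$.** The node $a$ is a leaf, so

$$\Gamma(x^+)\le\theta_a+\sigma_\Gamma(c_0(s))\le\theta^+\le\omega.$$

Condition 1 gives $\Theta(x^+)\le\max\{\Gamma(x^+),\epsilon\}\le\theta^+$.

**Case $q^*>1$.** At $x^+$ take the horizon $q^*-1$, the inputs $u'_\nu=u^*_{a\nu}$ and the root level $\theta^+$. Denote the resulting states and levels by $\hat x'_\nu$ and $\theta'_\nu$. We show by induction on $j=|\nu|$ that

$$\|\hat x'_\nu-\hat x_{a\nu}\|\le c_j(s),\qquad\hat x'_\nu\in\mathcal X\ominus r_j\mathcal B.$$

The first relation holds at $j=0$. At each depth it implies the second, because $r_j+c_j(s)\le r_{j+1}$ and $\hat x_{a\nu}\in\mathcal X\ominus r_{j+1}\mathcal B$. Both states then lie in $\mathcal X$, and (4) gives the first relation at depth $j+1$. This proves (7b).

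The last inequality in (6) gives

$$\theta'_\nu\ge\theta_{a\nu}+(\kappa\lambda)^j\rho(s)\ge\theta_{a\nu}+\sigma_\Gamma(c_j(s)).$$

Passing from $\hat x_{a\nu}$ to $\hat x'_\nu$ increases $\Gamma$ and $\alpha^{-1}\circ\Gamma$ by at most $\sigma_\Gamma(c_j(s))$, and leaves correspond to leaves. Hence (7c) holds, and the claim follows.

**Invariance and stability.** The claim gives $x^+\in\mathcal D$. Together with (17), it also gives

$$\Theta(x^+)\le\max\{\mu\Theta(x),g(\|w\|),\epsilon\}+\rho(\min\{h,\|w\|\}).$$

On $\mathcal D$ we have

$$\alpha^{-1}(\Gamma(x))\le\Theta(x)\le\max\{\Gamma(x),\epsilon\}.$$

The lower bound is (7c) at the root. The upper bound is condition 1 if $\Gamma(x)\le\omega$, and follows from $\Theta(x)\le\omega$ otherwise. Now (15) gives (11). ∎

### A.4 Proof of Theorem 1

**Recursive feasibility.** We have $\max\{\mu\omega,g(\bar w)\}<\omega$, and both $r_N$ and $\rho(h)$ tend to zero with $h$. Condition 3 of the theorem therefore holds for small $h$. Lemma 2 and (8) give condition 1 of Lemma 3, as well as $\mathcal X_0\subseteq\mathcal D$. Lemma 3 then gives feasibility at all times, constraint satisfaction and (11).

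**Stability.** Write $\zeta(s)=\rho(\min\{h,s\})/(1-\mu)$. By (11),

$$\Gamma(x(k))\le\max\Big\{\alpha\big(2\mu^k\Gamma(x(0))\big),\ \alpha\big(2\max\{g(\|\mathbf w\|),\epsilon\}+2\zeta(\|\mathbf w\|)\big)\Big\}.$$

By causality this is an estimate of the form (3). Its offset vanishes if $\epsilon=\sigma(0)=0$.

**Gain.** Since $\max\{\sigma(\bar w),\epsilon\}<\omega$, we can take $\chi$ equal to the identity on $[0,\max\{\sigma(\bar w),\epsilon\}]$. By uniform continuity, choose an admissible $\eta$ so close to 1 that

$$\beta(\chi(\eta^3t),0)\le\beta(\chi(t),0)+\delta/2\qquad\forall t\in[0,\omega].$$

For $s\le\bar w$ this gives

$$\alpha(\max\{g(s),\epsilon\})\le\beta(\max\{\sigma(s),\epsilon\},0)+\delta/2.$$

Finally, decrease $h$ until $\alpha(t+\rho(h)/(1-\mu))\le\alpha(t)+\delta/2$ for all $t\in[0,\max\{\omega,\Gamma_0\}]$. Substitution in (11) gives (12). ∎

### A.5 Proof of Theorem 2

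Put $\delta_1=\delta/4$. Choose $\delta_2\in(0,\delta_1/2]$ such that

$$\beta(s+2\delta_2,0)\le\beta(s,0)+\delta_1/2\qquad\forall s\in[0,\sigma(\bar w)],$$

and choose $T\ge1$ with $\beta(\Gamma_0,T)\le\delta_2$.

**A policy that tolerates additive errors.** Consider the system $y^+=f(y,u,w)+e$ with $\|e\|\le d_1$. Let $m_k$ be the largest $\|w(i)\|$ with $(k-2T)_+\le i<k$. We claim that for small $d_1>0$ there is a policy, depending on $y(0)\in\mathcal X_0$ and on past values of $(w,e)$, such that for all $k\ge1$

$$y(k)\in\mathcal X_0\ominus\tfrac d2\mathcal B,\qquad\Gamma(y(k))\le\delta_1+\begin{cases}\max\{\beta(\Gamma(y(0)),0),\hat\sigma(m_k)\},&k\le T,\\ \hat\sigma(m_k),&k>T.\end{cases}\tag{18}$$

For a general $\pi$, start a copy of (1) at $y(iT)$ at each time $iT$. For $T$ steps, drive the copy with the same $w$ and with $\pi$, and apply its inputs to $y$. After $j$ steps the two states differ by at most $t_j$, where $t_0=0$ and $t_{j+1}=\sigma_x(t_j)+d_1$.

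Choose $d_1$ so small that, for $j\le T$, we have $t_j\le d/2$ and $\Gamma$ varies by at most $\delta_2$ over distances up to $t_j$. By induction the inclusion in (18) holds, which justifies each use of (4) and each restart. For $iT<k\le(i+1)T$, estimate (3) gives

$$\Gamma(y(k))\le\max\Big\{\beta(\Gamma(y(iT)),k-iT),\ \sigma\big(\max_{iT\le l<k}\|w(l)\|\big)\Big\}+\delta_2.$$

For $i=0$ this implies (18). For $i\ge1$, the same bound on the preceding block gives $\Gamma(y(iT))\le\sigma(m_k)+2\delta_2$. Hence

$$\Gamma(y(k))\le\beta(\sigma(m_k)+2\delta_2,0)+\delta_2\le\beta(\sigma(m_k),0)+\delta_1.$$

If $\pi$ is a continuous state feedback, apply it directly to $y$. The inclusion in (18) holds for $d_1\le d/2$. The closed-loop map is uniformly continuous on $\mathcal X_0\times\mathcal W$. So, for small $d_1$ and any $k_0$, the values of $\Gamma$ along $y$ and along the error-free trajectory from $y(k_0)$ differ by at most $\delta_2$ for $T$ steps. Applying (3) from $k_0=(k-T)_+$ gives (18) with $\hat\sigma=\sigma$.

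**Tuning.** Choose $\eta>1$ with $(\eta-1)(\beta(\Gamma_0,0)+\hat\sigma(\bar w)+\delta_1)\le\delta_1$, and set

$$\lambda=\eta^{-1/(2T)},\qquad g=\eta(\hat\sigma+\delta_1),\qquad\theta^0(x)=\eta\big(\beta(\Gamma(x),0)+\delta_1\big).$$

Then $g\le\hat\sigma+2\delta_1$ on $[0,\bar w]$, and $\theta^0(x)\le\beta(\Gamma(x),0)+2\delta_1$ on $\mathcal X_0$. Choose $r\le d/2$ and $h$ such that $\sigma_x(r)+\sigma_w(h)\le d_1$ and $\Gamma$ varies by at most $\delta_1$ over distances up to $r$. Fix corresponding sets $\mathcal A$ and $\mathcal E$, and let

$$\bar\theta=\max\{\max_{\mathcal X_0}\theta^0,\ g(\bar w)\}.$$

**Choice of the horizon.** Let $\mathcal Z_N$ be the set of pairs $(z,\theta)\in\mathcal X\times[0,\bar\theta]$ that are the root state and level of a depth-$N$ tree satisfying (13b) and (13c). Each $\mathcal Z_N$ is the projection of a compact set, and truncation shows that the sets decrease with $N$. Let $\mathcal Z_\infty$ be their intersection.

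For $x\in\mathcal X_0$, fill the tree with the policy constructed above and start from the level $\theta^0(x)$. At depth $k\ge1$ the level is at least $\max\{\lambda^k\theta^0(x),\lambda^{2T}g(m_k)\}$, which dominates the bound in (18). At the root, $\Gamma(x)\le\theta^0(x)$. Hence $(x,\theta^0(x))\in\mathcal Z_\infty$.

Let $\mathcal O$ be the open set of pairs $(z,\theta)$ for which some $(z',\theta')\in\mathcal Z_\infty$ satisfies

$$\|z-z'\|<r/2,\qquad|\theta-\theta'|<(1-\mu)\delta_1.\tag{19}$$

The nested compact sets $\mathcal Z_N\setminus\mathcal O$ have empty intersection. So there is $N_0\ge2$ such that $\mathcal Z_{N-1}\subseteq\mathcal O$ for all $N\ge N_0$.

**Recursive feasibility.** Let $\tilde\Theta(x)$ be the least feasible level in $\tilde P_N(x)$. On $\mathcal X_0$ we have $\tilde\Theta\le\theta^0\le\bar\theta$. Suppose that $x\in\mathcal X$ and $\tilde\Theta(x)\le\bar\theta$. The proof of Lemma 1 gives $\lambda\theta^*\le\mu\tilde\Theta(x)$.

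Let $x^+=f(x,u^*_\varnothing,w)$ and $a=Q(w)$. By (4),

$$\|x^+-f(\hat x_\varnothing,u^*_\varnothing,a)\|\le\sigma_x(r)+\sigma_w(h).$$

Hence some $e\in\mathcal E$ satisfies $\|x^+-\hat x_{(a,e)}\|\le r/2$, and $x^+\in\mathcal X$ by (13b). Moreover,

$$\theta_{(a,e)}\le\max\{\mu\tilde\Theta(x),g(\|w\|)\}\le\bar\theta.$$

The subtree at $(a,e)$ shows that $(\hat x_{(a,e)},\theta_{(a,e)})\in\mathcal Z_{N-1}$. Take $(z',\theta')\in\mathcal Z_\infty\subseteq\mathcal Z_N$ as in (19). Since $\|x^+-z'\|\le r$, its tree is feasible for $\tilde P_N(x^+)$. Therefore $\tilde\Theta(x^+)\le\theta'\le\bar\theta$, and

$$\tilde\Theta(x^+)\le\max\{\mu\tilde\Theta(x),g(\|w\|)\}+(1-\mu)\delta_1.$$

**Stability.** By (13a) and (13c), $\Gamma(x)\le\tilde\Theta(x)+\delta_1$. With (15) we obtain

$$\Gamma(x(k))\le\max\{\mu^k\theta^0(x(0)),g(\|\mathbf w\|)\}+2\delta_1.$$

The bounds on $\theta^0$ and $g$ give (14). ∎

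### A.6 Proof of Theorem 3

We use the maximum norm and any common stage cost satisfying Assumption 2. In both parts the state is $x=(p,y^0,y^1)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$. The vectors $y^0$ and $y^1$ are delay chains, and an index $\iota\in\{0,1\}$ determines which chain is harmful. Let $\psi(t)=\min\{1,2t\}$. For $t\in[0,1]$, at least one of $\psi(t)$ and $\psi(1-t)$ equals 1.

**Part (i): the family.** Let $m=N-1$, $\mathcal X=[-3,3]^{2m+1}$, $\mathcal U=[0,1]$ and $\omega=1$. Members are indexed by $\iota$ and by $v\in[-1,1]^m$. With $G_j(y,w)=(2y-2-|w-v_j|)_+$, define

$$\begin{aligned}(y_1^0)^+&=2\psi(1-u)|p|,&(y_1^1)^+&=2\psi(u)|p|,\\ (y_{j+1}^i)^+&=G_j(y_j^i,w)\quad(1\le j<m),&p^+&=2G_m(y_m^\iota,w).\end{aligned}$$

Inequality (4) holds with $\sigma_x(s)=4s$ and $\sigma_w(s)=2s$, and the Lipschitz constant in $u$ is at most 12. Note that $G_j(y,w)=0$ for $y\le1$, and $G_j(y,w)\le|y|$ for $y\le2$.

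Apply the constant input $u=1-\iota$ from a state with $\|x(0)\|\le1$. At time 1 the only entry that can be non-zero is $y_1^{1-\iota}=2|p(0)|$. It moves down its chain without growing, and $x(k)=0$ for $k\ge N$. Thus Assumption 3 holds with $d=1$, $\sigma=0$, $\beta(s,k)=2s$ for $k<N$ and $\beta(s,k)=2^{-k}s$ for $k\ge N$. Conditions (8) and (9) hold with $\epsilon=0$ and $\gamma=1/2$.

Take $\eta=2$ and $\chi(s)=s$. Then $\kappa=1/2$ and $\alpha(s)=4s$, and we may take $\sigma_\Gamma(s)=s$. Consequently,

$$\rho(h)\le8^Nh,\qquad r_N\le4^Nh,\qquad1-\mu=\frac{1-2^{-1/N}}{2}\ge\frac1{4N}.$$

The resolution $h=8^{-N}/(4N)$ is therefore admissible in Theorem 1. Rounding toward zero to a multiple of $h$ satisfies (5) with $|\mathcal A|\le2/h+1$. This gives the upper bound on $|\mathcal A|^N$.

**Part (i): the horizon.** Start from $x(0)=(1,0,0)$. At a time $k\in\{1,\dots,m\}$, only $y_k^0$ and $y_k^1$ can be non-zero, and their values do not depend on $\iota$. At time $m+1$, only $p$ can be non-zero.

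Put $t_j=2-y_j^\iota(j)$ for $j\le m$, and $t_{m+1}=2-p(m+1)/2$. Then $t_1\ge0$ and

$$t_{j+1}=\min\{2,\ 2t_j+|w(j)-v_j|\}.\tag{20}$$

Suppose that, for some $v$, a design uses the same first input for both values of $\iota$. For one of them $t_1=0$. The perturbation with $w(j)=v_j$ for $1\le j\le m$ then gives $p(N)=4$, whatever the later inputs are. This violates the constraints. Since predictions up to time $N-1$ do not depend on $\iota$, every design with horizon $N-1$ fails in this way.

**Part (i): the number of scenarios.** By (20),

$$t_{m+1}\ge\min\Big\{2,\ \sum_{j=1}^m2^{m-j}|w(j)-v_j|\Big\}.$$

If the sum is at least 2, then $x(k)=0$ for all $k\ge N$, for all inputs and both values of $\iota$. A sequence $\mathbf w$ can therefore distinguish the two members with parameter $v$ only if it has length at least $N$ and $|w(j)-v_j|<2^{1+j-m}$ for $1\le j\le m$.

For a given $\mathbf w$, these $v$ fill at most the fraction

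$$\prod_{j=1}^m2^{1+j-m}=2^{-(N-1)(N-4)/2}$$

of the volume of $[-1,1]^m$. If $|\mathcal S|<2^{(N-1)(N-4)/2}$, there is a $v$ for which no sequence in $\mathcal S$ distinguishes the two members. The design gives them the same first input, and it fails as above.

**Part (ii): the two systems.** Let $m=H$, and let the input be $(u,b)\in[0,1]^2$. Take $\mathcal X=[-R,R]^{2m+1}$ with $R>\max\{1,M\omega\}$. If $\omega<1$, require also $R<M$. Define

$$\begin{aligned}(y_1^0)^+&=\psi(1-u)|w|,\qquad(y_1^1)^+=\psi(u)|w|,\\ (y_{j+1}^i)^+&=\psi(1-b)\min\{|y_j^i|,|w|\}\qquad(1\le j<m),\\ p^+&=M\max\{|y_m^\iota|,\ \psi(b)\|(y^0,y^1)\|\}.\end{aligned}$$

The input $b$ can empty the chains, at the price of an excursion of $p$.

Use $u=1-\iota$ at all times, with $b(0)=1$ and $b(k)=0$ for $k\ge1$. For $k\ge1$ we have $y^\iota(k)=0$ and $\|y^{1-\iota}(k)\|\le|w(k-1)|$. Also $|p(1)|\le M\|x(0)\|$, and $p(k)=0$ for $k\ge2$. Hence Assumption 3 holds with the stated $\beta$ and $\sigma$, and with $d=R-\max\{1,M\omega\}$.

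**Part (ii): the lower bound.** From $x(0)=0$ we have $y_m^0(k)=y_m^1(k)=0$ for $k<m$. Predictions up to time $H=m$ therefore do not depend on $\iota$, and a design with horizon $H$ uses the same first input on both systems. Select $\iota=0$ if $u(0)\le1/2$, and $\iota=1$ otherwise. Under $w\equiv s\in[0,1]$ this gives $y_1^\iota(1)=s$.

Suppose that $y_k^\iota(k)=s$. If $k=m$ or $b(k)\ge1/2$, then $p(k+1)\ge Ms$. Otherwise $\psi(1-b(k))=1$, and $y_{k+1}^\iota(k+1)=s$. Hence $p(k)\ge Ms=\beta(\sigma(s),0)$ at some time $k\le m+1$, which is the first claim. If $\omega<1$ and $s=1$, then $p(k)\ge M>R$, which is the second. ∎
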